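# Characterizing Optimal Value Functions in Continuous Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Résumé

La fonction de valeur optimale d'un Dec-POMDP continu est convexe. Nous démontrons une réciproque pour des observations gaussiennes. Toute fonction convexe et lipschitzienne de la croyance initiale est exactement la fonction de valeur d'un modèle où deux agents prennent chacun une seule décision binaire. À une transformation affine des récompenses près, un même modèle suffit en chaque dimension : seul varie le biais d'un capteur. Avec des paramètres rationnels, on obtient exactement celles de ces fonctions qui sont semi-calculables inférieurement. Il existe donc un modèle fixé, de valeur non calculable, où l'apprentissage peut converger mais n'admet aucune vitesse calculable.

### Mots Clef

Dec-POMDP, Fonctions de valeur, Calculabilité, Apprentissage par renforcement.

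## Abstract

The optimal value function of a continuous decentralized partially observable Markov decision process is convex. We prove a converse for Gaussian observations. Every convex Lipschitz function of the initial belief is exactly the value function of a model in which two agents make one binary decision each. Up to an affine change of rewards, one model suffices in each dimension: only the offset of one sensor varies. With rational parameters, the functions that occur are exactly the convex, Lipschitz and lower semicomputable ones. In particular, there is a fixed model whose value is not computable, and on which learning can converge but admits no computable rate.

### Keywords

Dec-POMDPs, Value Functions, Computability, Reinforcement Learning.

## 1 Introduction

Exact methods for decentralized partially observable Markov decision processes (Dec-POMDPs) rely on the shape of the optimal value function. In finite models it is piecewise linear and convex [Dibangoye et al., 2016]. Dibangoye and Buffet [2018] showed that convexity persists in continuous models, and built a reinforcement learning algorithm on it. Their convergence theorem concerns finite models and assumes accurate estimates. They left two tasks for future work: greedy maximization over continuous spaces, and probably approximately correct (PAC) guarantees. Both depend on a more basic question. *Which convex functions can be optimal value functions?*

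Earlier work on the difficulty of such problems falls into two groups. In the first, problems are hard but solvable. A finite one-step team problem is NP-hard [Tsitsiklis and Athans, 1985], and a finite Dec-POMDP is NEXP-complete [Bernstein et al., 2002]. Papadimitriou and Tsitsiklis [1986] transferred NP-hardness to continuous teams with Lipschitz data. Saldi et al. [2017] proved that quantized plans are asymptotically optimal in broad classes of continuous teams. Even when two agents observe unlimited independent samples of a finite source, the correlations they can produce can be approximated by an algorithm [Ghazi et al., 2016, De et al., 2018].

In the second group, problems are unsolvable, because some resource is unbounded. It may be the horizon [Madani et al., 2003], the dimension of an entangled state [Ji et al., 2020], or the running time of a program that defines a distribution [Ackerman et al., 2011]. The result closest in form to ours is due to Wydaeghe [2026]: the capacities of Gaussian relay networks with rational gains are exactly the nonnegative lower semicomputable reals. There the resource is the block length. None of these results covers a single classical decision based on finitely many Gaussian variables.

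This paper answers the question for finite-horizon models with finitely many hidden states and controls, and with possibly singular Gaussian observations. Our main result is that their optimal value functions are exactly the convex Lipschitz functions. For rational parameters, they are exactly the convex Lipschitz functions that an algorithm can approach from below. Two agents with one binary decision each already realize all of them. This settles both tasks above in the negative. Greedy maximization admits no nontrivial approximation, and on one fixed model no learning algorithm has a computable PAC bound.

The construction meets three obstacles. First, agents with finitely many controls must demonstrate arithmetic facts about unbounded integers. Second, they must read a real parameter to unbounded precision. Third, the value must be matched *exactly*, so even rare cheating must not pay. We borrow several tools. Linearity testing and its Fourier analysis come from Blum et al. [1993] and Bellare et al. [1996], and its use for checking equations from Arora et al. [1998]. Our multiplication check uses bracket polynomials, as studied by Bergelson and Leibman [2007]. Encoding Diophantine unknowns as degrees of maps has a precedent in topology [Čadek et al., 2014].

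Section 2 defines the model and proves the necessary conditions. Section 3 treats the three obstacles in turn. Section 4 proves the characterization, and Section 5 draws the consequences for learning.

## 2 Planning in Gaussian Dec-POMDPs

### 2.1 Gaussian Dec-POMDPs

A *Gaussian Dec-POMDP* $M$ has finitely many agents, a finite set $X$ of hidden states, a finite set $U=\prod_i U^i$ of joint controls, a reward $r(x,u)$ and a finite horizon $\ell$. From state $x$ under control $u$, the next state $y$ is drawn from a transition matrix. The joint observation $z=(z^i)_i$ is then drawn from a finite-dimensional Gaussian law whose mean and covariance depend on $(u,y)$. Agent $i$ sees only $z^i$.

Covariances may be singular. Thus a coordinate can carry a discrete signal, and the observations of different agents can satisfy exact linear relations. We call $M$ *rational* if all its parameters are rational.

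A plan $\rho$ consists of measurable decision rules, which map each agent's private history to its control. Let $\alpha^\rho(x)$ be its expected total reward from state $x$. The initial belief $b$ ranges over the simplex $\Delta_d$ on $d$ designated initial states, and

$$V^*(b)\doteq\sup_\rho\,\langle b,\alpha^\rho\rangle .$$

We call $M$ *one-shot* if $\ell=2$ and the first control has no effect and earns no reward. Each agent then makes one decision after one observation. Solving a one-shot model is a single greedy maximization in the sense of Dibangoye and Buffet [2018].

A set is *computably enumerable* (c.e.) if a program lists it. A function $V$ on $\Delta_d$ is *lower semicomputable* if the rational pairs $(b,q)$ with $q<V(b)$ form a c.e. set. It is *computable* if both $V$ and $-V$ are lower semicomputable. A *step plan* is a deterministic plan that reads each observation coordinate only through a finite partition of $\mathbb R$ into intervals with rational endpoints.

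**Lemma 1.** *For any Gaussian Dec-POMDP, $V^*$ is convex and Lipschitz, and the supremum may be restricted to step plans. If $M$ is rational, the values of step plans are uniformly computable and $V^*$ is lower semicomputable.*

*Proof.* The vectors $\alpha^\rho$ are uniformly bounded, so $V^*$ is convex and Lipschitz. Randomized plans are mixtures of deterministic ones.

The law of a trajectory under any plan is at most $|U|^\ell$ times its law under uniformly random controls. Under the latter law, each measurable rule agrees with a step rule outside an event of arbitrarily small probability. Hence step plans suffice.

If $M$ is rational, the probability of a rational box is computable. Indeed, a coordinate of zero variance is a known rational, and the other coordinates have no atoms. Listing the step plans and evaluating them proves the last claim. □

We shall show that these conditions are also sufficient. We first restate them in terms of $\alpha$-vectors.

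**Lemma 2.** *If $V$ is convex and Lipschitz on $\Delta_d$, then $V=\sup_{\alpha\in\Gamma}\langle\cdot,\alpha\rangle$ for a bounded set $\Gamma\subset\mathbb Q^d$. If $V$ is also lower semicomputable, $\Gamma$ can be chosen c.e.*

*Proof.* Let the positive integer $L$ bound $|V|$ and its Lipschitz constant for the $\ell^1$ norm. At a relative interior point $b$, the function $V$ has a supporting function $\langle\cdot,\alpha\rangle$. Then $|\alpha(x)-\alpha(y)|\le 2L$ and $|\langle b,\alpha\rangle|\le L$, so $\alpha\in[-3L,3L]^d$.

Let $\Gamma$ consist of the rational $\alpha\in[-4L,4L]^d$ with $\langle\cdot,\alpha\rangle<V$ on $\Delta_d$. Its upper envelope equals $V$ in the interior, hence everywhere by continuity. A rational vector in this box belongs to $\Gamma$ if and only if, for some $N$, the function $V-\langle\cdot,\alpha\rangle$ exceeds $5L/N$ on a fixed finite rational $1/N$-net. This condition is c.e. when $V$ is lower semicomputable. □

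### 2.2 Tests as Two-Agent Dec-POMDPs

It is easier to design problems with many participants. A *test* draws a uniform label $\lambda$ from a finite set and an independent standard Gaussian vector $\xi$. Each of finitely many *players* receives a question. It consists of a function of $\lambda$ and some affine functions of $\xi$, whose coefficients may depend on $\lambda$. A strategy assigns to each player a measurable map from its question to a finite set of answers.

The team receives a payoff $h(x,\lambda,\text{answers})$, where $x\sim b$ is independent of $(\lambda,\xi)$ and unobserved. The value function of the test is the supremum of the expected payoff, as a function of $b$.

**Lemma 3.** *Every test has the same value function as a one-shot Gaussian Dec-POMDP with two agents and binary controls.*

*Proof.* Encode the answers by $J$ bits in total, so that every bit string decodes to some answers. We may assume $h\ge0$, by adding a constant and subtracting it from the final reward.

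The next hidden state is $(x,\lambda,p,i)$, where $p\in\{0,1\}^J$ and $i\in\{1,\dots,J\}$ are independent and uniform. Agent 1 observes $(\lambda,\xi,p)$. Agent 2 observes $i$ and the question of the player who owns bit $i$. For $u^1,u^2\in\{0,1\}$, the reward is

$$2^J\,h(x,\lambda,p)\;u^1\,\bigl(1-J\,\mathbf 1\{u^2\ne p_i\}\bigr).$$

A deterministic rule for agent 2 is the same thing as a strategy for the players. Let $p^*(\lambda,\xi)$ be the resulting string of answers. The average of the last factor over $i$ is one minus the Hamming distance between $p$ and $p^*$. This equals $1$ if $p=p^*$ and is nonpositive otherwise. So $u^1=\mathbf 1\{p=p^*\}$ is a best response for every $x$, and it earns $\mathbb E\,h(x,\lambda,p^*)$. □

This is the usual device of making a Boolean objective quadratic with auxiliary bits [Freedman and Drineas, 2005]. It preserves values exactly, so it remains to build a test with a prescribed value function.

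## 3 Computing with Decision Rules

We write $\|y\|$ for the distance from $y$ to $\mathbb Z$, and $[y]$ for a nearest integer, with ties rounded down. For a triple $(Y_1,Y_2,Y_3)$, let $\partial Y\doteq Y_1+Y_2-Y_3$.

### 3.1 Addressing Arithmetic Issues

A player can store an integer $w$ as the frequency of the function $\theta\mapsto w\theta \bmod 1$. A fixed precision in the answers suffices, however large $w$ is. We use this to test whether a polynomial has an integer zero.

Let $P=\sum_\mu c_\mu\mu$ be a nonconstant integer polynomial in variables $T_1,\dots,T_s$. Here $\mu$ ranges over all monomials of degree at most $\deg P$, including $1$. Draw independent standard Gaussians $\theta_1,\theta_2,\phi_1,\phi_2$ and fair bits $j,j'$, and set

$$\theta_3\doteq\theta_1+\theta_2-j,\qquad \phi_3\doteq\phi_1+\phi_2-j'.$$

For $r,t\in\{1,2,3\}$ and $v\in\{1,\dots,s\}$, we use the following players. The last column gives their intended answers, modulo 1, for an integer zero $w$ of $P$.

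| Player | Question | Intended answer |
|---|---|---|
| $F_r$ | $\theta_r$ | $\theta_r/2$ |
| $A^\mu_r$ | $\theta_r$ | $\mu(w)\,\theta_r$ |
| $B^v_t$ | $\phi_t$ | $w_v\phi_t$ |
| $C^{\mu,v}_{rt}$, for $\deg\mu<\deg P$ | $(\theta_r,\phi_t)$ | $\mu(w)\lfloor w_v\phi_t\rfloor\,\theta_r$ |

Answers lie in $\{0,1/Q,\dots,1-1/Q\}$, and we use the same symbol for a player and its answer. For a tolerance $\eta>0$, write $Y\approx Y'$ if $\|Y-Y'\|\le\eta$. The answers are *rejected* unless all of the following checks hold:

$$\partial F\approx j/2,\qquad A^1_1\approx 2F_1, \tag{1}$$

$$\partial A^\mu\approx0,\qquad \partial B^v\approx0,\qquad C^{\mu,v}_{1t}+C^{\mu,v}_{2t}-C^{\mu,v}_{3t}\approx0, \tag{2}$$

$$C^{\mu,v}_{11}+C^{\mu,v}_{12}-C^{\mu,v}_{13}\approx j'A^{\mu T_v}_1-[\partial B^v]\,A^\mu_1, \tag{3}$$

$$\textstyle\sum_\mu c_\mu A^\mu_1\approx0. \tag{4}$$

The *honest strategy* for $w$ takes the fractional part of each intended answer and rounds it down to the grid. If $Q\ge4$, it satisfies

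$$[\partial B^v]=w_vj'-\partial\lfloor w_v\phi\rfloor .$$

With this value, the intended answers satisfy (1)–(4) exactly modulo 1. The coefficients in these checks are integers bounded in terms of $P$. So the honest strategy is never rejected once $Q$ is large in terms of $P$ and $\eta$, whatever the size of $w$.

The converse rests on two lemmas. The first is the Fourier analysis of the linearity test, on the circle $\mathbb T\doteq\mathbb R/\mathbb Z$. In both, $y_1,y_2$ are independent and uniform on $\mathbb T$, and $y_3\doteq y_1+y_2$.

**Lemma 4.** *Let $Y_1,Y_2,Y_3:\mathbb T\to\mathbb T$ be measurable, with $\mathbb E\|Y_1(y_1)+Y_2(y_2)-Y_3(y_3)\|\le\epsilon$. Then there are an integer $k$ and reals $\beta_r$ such that $\mathbb E\|Y_r(y_r)-ky_r-\beta_r\|\le2\sqrt\epsilon$ for $r=1,2,3$.*

*Proof.* We may assume $\epsilon\le1/16$, since the claim is otherwise trivial. Put $f_r\doteq\exp(2\pi\mathrm iY_r)$. Then

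$$1-2\pi\epsilon\le\bigl|\mathbb E\,f_1(y_1)f_2(y_2)\overline{f_3(y_3)}\bigr|\le\sum_k|\hat f_1(k)\hat f_2(k)\hat f_3(k)|.$$

By Hölder and Parseval, $\sum_k|\hat f_1\hat f_2\hat f_3|^{2/3}\le1$. So some $k$ has $|\hat f_1\hat f_2\hat f_3|(k)\ge(1-2\pi\epsilon)^3$, and then $|\hat f_r(k)|\ge1-6\pi\epsilon$ for each $r$. Let $2\pi\beta_r$ be the argument of $\hat f_r(k)$. We get

$$\mathbb E\,\bigl|f_r(y_r)-\exp(2\pi\mathrm i(ky_r+\beta_r))\bigr|^2\le12\pi\epsilon .$$

The inequality $|\exp(2\pi\mathrm iy)-1|\ge4\|y\|$ finishes the proof. □

If the $Y_r$ depend measurably on a parameter, so do $k$ and $\beta_r$, on taking the first suitable $k$ in a fixed enumeration of $\mathbb Z$. The second lemma shows that the same equation, with real values, has only trivial solutions.

**Lemma 5.** *Let $g_1,g_2,g_3:\mathbb T\to\mathbb R$ be measurable. If $g_1(y_1)+g_2(y_2)=g_3(y_3)$ fails with probability at most $\epsilon$, then $g_1$ is constant outside a set of measure at most $24\epsilon$.*

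*Proof.* Let $y,y',z,a$ be independent and uniform. The equations at $(y,z-y)$ and $(y+a,z-y)$ give

$$g_1(y+a)-g_1(y)=g_3(z+a)-g_3(z)$$

except with probability $2\epsilon$. The same holds for $y'$. Hence $g_1(y+a)-g_1(y)=g_1(y'+a)-g_1(y')$ except with probability $4\epsilon$. The function $H(y)\doteq\mathbb E_a\operatorname{sign}(g_1(y+a)-g_1(y))$ therefore satisfies $\mathbb E|H(y)-H(y')|\le8\epsilon$.

Let $G\doteq g_1(y)$ and $G'\doteq g_1(y')$, and let $G''$ be a third independent copy. Then

$$H(y)-H(y')=\mathbb E_{G''}\{\operatorname{sign}(G''-G)-\operatorname{sign}(G''-G')\}.$$

The integrand does not change sign as $G''$ varies. Its modulus is at least 1 when $G\ne G'$ and $G''$ lies weakly between them. By exchangeability, that event has at least one third of the probability that the three values are not all equal. Thus $\mathbb P(G\ne G')\le24\epsilon$, and some value of $G$ has probability at least $1-24\epsilon$. □

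We analyze strategies under the *uniform law*. Under it, $\theta_1,\theta_2,\phi_1,\phi_2$ are independent and uniform on $[0,1)$, with $j=\lfloor\theta_1+\theta_2\rfloor$ and $j'=\lfloor\phi_1+\phi_2\rfloor$. Then $\theta_3$ and $\phi_3$ are sums modulo 1. The uniform law is at most an absolute constant times the true law.

Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $Q$ and in the strategy. We write $Y\simeq Y'$ if $\mathbb E\|Y-Y'\|=o(1)$ under the uniform law. We often use the following fact. If an integer $k$ and a phase $\gamma$ are jointly independent of $\theta_1$, then

$$k\theta_1+\gamma\simeq0\quad\Longrightarrow\quad\mathbb P(k\ne0)=o(1). \tag{5}$$

Indeed, $\|k\theta_1+\gamma\|$ has conditional mean $1/4$ whenever $k\neq0$.

**Theorem 1.** *Let $\eta$ be small enough in terms of $P$. For any strategy rejected with probability at most $\eta$, there are an odd integer $e$ and an integer zero $w$ of $P$ such that, for all $\mu$ and $v$,*

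$$A^\mu_1\simeq e\,\mu(w)\,\theta_1+\mathrm{const}, \tag{6}$$

$$C^{1,v}_{11}\simeq\bigl(eK^v(\phi_1)+k^v\bigr)\theta_1+\gamma^v(\phi_1). \tag{7}$$

*Here $k^v$ is an integer, $\gamma^v$ is measurable, and $K^v:[0,1)\to\mathbb Z$ satisfies $|K^v(y)-K^v(y')-w_v(y-y')|\le2$ for all $y,y'$.*

*Proof.* By the comparison of the two laws, (1)–(4) hold with $\simeq$ in place of $\approx$. Lemma 4 and (2) give integers $a_\mu$ and $w_v$ with

$$A^\mu_1\simeq a_\mu\theta_1+\mathrm{const},\qquad B^v_t\simeq w_v\phi_t+\beta^v_t .$$

Since $\partial\theta=j$, Lemma 4 also applies to the functions $F_r-\theta_r/2$. Thus $F_1\simeq(k+\frac12)\theta_1+\mathrm{const}$ for some integer $k$. By (1) and (5), $e\doteq a_1=2k+1$ is odd.

Fix $\mu$ and $v$ with $\deg\mu<\deg P$, and drop the superscripts on $B$, $C$ and $\beta$. Since $\partial B\simeq0$, we have $\|\partial\beta\|=o(1)$. After changing $\beta_3$ by an integer, $|\partial\beta|=o(1)$. Define

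$$K_t(\phi_t)\doteq[\,w_v\phi_t+\beta_t-B_t\,].$$

The real number $B_t-w_v\phi_t-\beta_t+K_t$ has mean modulus $o(1)$. Since $\partial\phi=j'$, it follows that with probability $1-o(1)$,

$$[\partial B]=w_vj'-\partial K. \tag{8}$$

Next, apply Lemma 4 to $(C_{1t},C_{2t},C_{3t})$ for each fixed $\phi_t$, and average using Jensen's inequality. We obtain integer-valued functions $N_t$ and phases $\gamma_t$ with

$$C_{1t}\simeq N_t(\phi_t)\,\theta_1+\gamma_t(\phi_t).$$

Substitute this into (3). The variables $j'$ and $[\partial B]$ are bounded integers that depend only on $(\phi_1,\phi_2)$. So (5) gives, with probability $1-o(1)$,

$$\partial N=j'a_{\mu T_v}-[\partial B]\,a_\mu . \tag{9}$$

Let $D\doteq a_{\mu T_v}-a_\mu w_v$, and define real functions on $[0,1)$ by

$$g_t(y)\doteq N_t(y)-a_\mu K_t(y)-Dy .$$

By (8) and (9), $g_1(\phi_1)+g_2(\phi_2)=g_3(\phi_3)$ with probability $1-o(1)$. By Lemma 5, $g_1$ is constant on a set of measure $1-o(1)$. If $D\ne0$, every level set of $g_1$ is countable. Hence $D=0$, and $N_1-a_\mu K_1$ is constant on a set of measure $1-o(1)$.

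Induction on the degree now gives $a_\mu=e\,\mu(w)$, which is (6). Then (4) and (5) give $eP(w)=0$, so $P(w)=0$. The case $\mu=1$ gives (7) with $K^v\doteq K_1$. The bound on $K^v$ holds because $K_1(y)-w_vy-\beta_1$ always lies in $[-\frac32,\frac12]$. □

Theorem 1 extracts an exact integer solution from a strategy that is only approximately correct. The tolerance does not depend on the size of that solution.

### 3.2 Addressing Measurement Issues

We now make some coordinates of $w$ record real quantities. Assume $s\ge5$ and fix a parameter $\tau\in[0,\frac13]$. Independently of all other variables, draw a *seed* $\sigma$. With probability $1/3$ each, it is the symbol $\circ$, the symbol $\bullet$, or a standard Gaussian number. Its *offset* $\psi(\sigma)$ is $0$, $\tau$, or $\sigma$, respectively.

The seed is added to the question of every player, with five exceptions:

$$A^1_1,\quad A^{T_1}_1,\quad A^{T_2}_1,\quad A^{T_3}_1,\quad C\doteq C^{1,1}_{11}.$$

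We also add three players.

- Player $R$ sees only $(\theta_1,\phi_1+\psi(\sigma))$ and answers on the same grid.
- Player $c$ sees $(\phi_1,\sigma)$ and answers $0$ or $1$.
- Player $f$ sees $\sigma$ and answers with $d$ *flags* $f_x\in\{0,1\}$, which we also read as one binary integer $f$.

The new checks are

$$R\approx C+A^{T_4}_1+c\,A^1_1,\qquad A^{T_5}_1\approx f\,A^1_1, \tag{10}$$

$$A^{T_4}_1\approx0\ \text{ if }\sigma=\circ,\qquad A^{T_4}_1\approx A^{T_2}_1\ \text{ if }\sigma=\bullet. \tag{11}$$

Suppose $P$ has integer zeros $w(\sigma)$, measurable in $\sigma$, such that $w_1,w_2,w_3$ do not depend on $\sigma$ and

$$w_2=\lfloor w_1\tau\rfloor,\qquad w_4(\sigma)=\lfloor w_1\psi(\sigma)\rfloor,\qquad 0\le w_5(\sigma)<2^d. \tag{12}$$

The five players who do not see the seed can still answer honestly. Let $R$ answer $\lfloor w_1(\phi_1+\psi)\rfloor\theta_1$, rounded as before. Let $f=w_5$, and let

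$$c=\lfloor w_1(\phi_1+\psi)\rfloor-\lfloor w_1\phi_1\rfloor-\lfloor w_1\psi\rfloor .$$

This strategy is never rejected if $Q$ is large in terms of $P$, $d$ and $\eta$.

For an arbitrary strategy, call a seed *good* if the conditional probability of rejection given that seed is at most $\eta$. Theorem 1 provides $e(\sigma)$ and $w(\sigma)$ for each good seed.

**Lemma 6.** *Let $\eta$ be small enough in terms of $P$ and $d$. Then $w_1,w_2,w_3$ are the same for all good seeds, and $w_5(\sigma)=f(\sigma)$. If good seeds $\sigma,\sigma'$ have offsets $\psi,\psi'$ with $|\psi'-\psi|\le\frac13$, then*

$$|w_4(\sigma')-w_4(\sigma)-w_1(\psi'-\psi)|\le3. \tag{13}$$

*If $\circ$ and $\bullet$ are both good, then $|w_2-w_1\tau|\le3$.*

*Proof.* The players $A^1_1,A^{T_1}_1,A^{T_2}_1,A^{T_3}_1$ use the same functions for all seeds. By (5) and (6), the integers $e,ew_1,ew_2,ew_3$ are the same for all good seeds. As $e\ne0$, so are $w_1,w_2,w_3$. Likewise, the second check in (10) gives $w_5=f$.

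For (13), assume $a\doteq\psi'-\psi\ge0$, and let $y$ be uniform on $[0,1-a)$, independent of $\theta_1$. Both $y$ and $y+a$ have density at most $3/2$ on $[0,1)$, so our estimates remain valid with either in place of $\phi_1$.

Player $R$ receives the same question when $(\phi_1,\text{seed})=(y,\sigma')$ as when it equals $(y+a,\sigma)$. Subtract the two instances of the first check in (10). Player $C$ does not see the seed, so one representation (7) serves for both. The coefficient of $\theta_1$ in the difference is

$$e\,\bigl\{K^1(y)+w_4(\sigma')+c(y,\sigma')-K^1(y+a)-w_4(\sigma)-c(y+a,\sigma)\bigr\}.$$

By (5), it vanishes for some $y$. Since $|K^1(y+a)-K^1(y)-w_1a|\le2$, this proves (13).

Finally, if $\circ$ and $\bullet$ are good, (11) gives $w_4(\circ)=0$ and $w_4(\bullet)=w_2$. Apply (13) to these two seeds. □

The team is thus free to choose a resolution $w_1$. It must then report $\tau$, and differences between nearby seeds, correctly at that resolution.

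### 3.3 Addressing Exactness Issues

We now choose $P$ so that the digits of $\tau$ determine how often the flags may be raised. Fix a computable enumeration $\alpha^1,\alpha^2,\dots$ of $\mathbb Q^d\cap[0,1]^d$. Let $E_1,E_2,\dots$ be a standard enumeration of the c.e. sets of positive integers. For any set $S$ of positive integers, define

$$\tau_S\doteq\sum_{i\in S}4^{-i},\qquad \Gamma_S\doteq\{\alpha^k: k\in E_i\text{ for some }i\in S\}.$$

Note that $\|4^{i-1}\tau_S\|$ is at least $1/4$ if $i\in S$, and at most $1/12$ otherwise.

Let $\mathcal R\subset\mathbb Z^5$ consist of the tuples $(w_1,\dots,w_5)$ for which there are positive integers $m,i$ with

$$w_1=m^2\ge12\cdot4^i,\qquad \|4^{i-1}w_2/w_1\|>\tfrac16,\qquad w_3\in E_i, \tag{14}$$

$$0\le w_5<2^d,\qquad (w_4\bmod m)\le m\,\alpha^{w_3}(x)-7\ \text{ whenever bit $x$ of $w_5$ is }1. \tag{15}$$

This set is c.e. and depends only on $d$. The Davis–Putnam–Robinson–Matiyasevich theorem states that every c.e. set of integer tuples is the projection of the set of integer zeros of an integer polynomial [Matiyasevich, 1970, Davis, 1973]. Let $P$ be such a polynomial for $\mathcal R$.

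Fix a rational $\eta$ small enough for Theorem 1 and Lemma 6. Then fix $Q$ large enough for the honest strategies. Neither choice depends on $\tau$. The payoff of our test is

$$h\doteq3f_x\,\mathbf 1\{\sigma\in\mathbb R\}-\frac3\eta\,\mathbf 1\{\text{rejected}\}.$$

**Theorem 2.** *Let $\tau=\tau_S$. If $\Gamma_S$ is nonempty, the value function of the test is $\sup_{\alpha\in\Gamma_S}\langle\cdot,\alpha\rangle$. If $\Gamma_S$ is empty, every strategy is rejected with probability at least $\eta/3$.*

*Proof.* Let $\mathcal N$ be the standard Gaussian measure. Partition $\mathbb R$ into *cells* $[k/m,(k+1)/m)$. The Gaussian density has total variation less than 1. So a set that occupies a fraction $q$ of every cell has measure between $q(1-1/m)$ and $q(1+1/m)$.

Also, if $|w_2-w_1\tau|\le3$ and $w_1\ge12\cdot4^i$, then $4^{i-1}w_2/w_1$ is within $1/16$ of $4^{i-1}\tau$. In that case the middle condition of (14) holds if and only if $i\in S$.

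*Lower bound.* Take $i\in S$, $k\in E_i$ and a large $m$. Set $w_1=m^2$ and $w_3=k$, and define $w_2,w_4$ by (12). Let $w_5$ raise every flag that (15) allows. The resulting tuple lies in $\mathcal R$. Extend it to a zero of $P$ that depends on the seed only through the integer $w_4$.

The honest strategy is never rejected. It raises flag $x$ on a fraction at least $\alpha^k(x)-7/m$ of every cell. Letting $m\to\infty$ shows that the value at $b$ is at least $\langle b,\alpha^k\rangle$.

*Upper bound.* Fix any strategy. Let $p_\circ,p_\bullet,p_{\mathbb R}$ be its rejection probabilities given the three types of seed. Its expected payoff in state $x$ is

$$\mathcal N(f_x=1)-(p_\circ+p_\bullet+p_{\mathbb R})/\eta. \tag{16}$$

If $\circ$ or $\bullet$ is not good, this is negative for every $x$.

Suppose both are good. Then $|w_2-w_1\tau|\le3$ by Lemma 6. The first five coordinates of $w(\circ)$ lie in $\mathcal R$, so (14) holds with some $i\in S$. Hence $\alpha\doteq\alpha^{w_3}$ belongs to $\Gamma_S$. In particular, the two symbols cannot both be good when $\Gamma_S$ is empty, which proves the second claim.

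By Markov's inequality, the real seeds that are not good have measure at most $p_{\mathbb R}/\eta$. So (16) is at most $\mathcal N(G_x)$, where $G_x$ is the set of good real seeds with $f_x=1$. It remains to show that $\mathcal N(G_x)\le\alpha(x)$, and we may assume $G_x$ is nonempty.

All good seeds share the same $w_1=m^2$ and the same $\alpha$, and $m\ge7$. By (13), each cell has a number $\beta$ such that

$$|w_4(\sigma)-m^2\sigma-\beta|\le3$$

for all good seeds $\sigma$ in that cell. For $\sigma\in G_x$, condition (15) then places $m^2\sigma+\beta$ in $[-3,\,m\alpha(x)-4]$ modulo $m$. As $\sigma$ runs through the cell, $m^2\sigma$ covers exactly one period of length $m$. So $G_x$ occupies at most a fraction $\alpha(x)-1/m$ of every cell, and

$$\mathcal N(G_x)\le(\alpha(x)-1/m)(1+1/m)\le\alpha(x).$$

Thus, when $\Gamma_S$ is nonempty, the payoff vector of every strategy is dominated by a member of $\Gamma_S$. □

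The $o(1)$ errors of Section 3.1 do not appear in Theorem 2. On good seeds they vanish when the integers are decoded, and on the other seeds the penalty outweighs any gain.

## 4 The Universal Dec-POMDP

Let $M_d(\tau)$ be the model that Lemma 3 produces from the test of Section 3.3. It is one-shot, with two agents and binary controls. Using one coordinate for discrete signals, agent 1 observes a point of $\mathbb R^6$ and agent 2 a point of $\mathbb R^4$. The number $\tau$ appears only as the mean of one coordinate of agent 2's observation in certain hidden states. All other parameters are rational and depend only on $d$.

**Theorem 3.** *For every nonempty set $\Gamma\subseteq[0,1]^d$, there is $\tau\in[0,\frac13]$ such that $M_d(\tau)$ has optimal value function*

$$V^*(b)=\sup_{\alpha\in\Gamma}\langle b,\alpha\rangle\qquad\text{for all }b\in\Delta_d .$$

*If $\Gamma$ is a c.e. set of rational vectors, one can take $\tau=4^{-i}$ for some integer $i$.*

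*Proof.* Replace $\Gamma$ by the set of rational vectors in $[0,1]^d$ that are dominated by one of its members. This does not change the upper envelope. For each $\alpha^k$ in the new set, put an index of the singleton $\{k\}$ into $S$. Then $\Gamma_S$ is that set. If $\Gamma$ is a c.e. set of rational vectors, take instead $S=\{i\}$, where $E_i=\{k:\alpha^k\in\Gamma\}$. In both cases, Theorem 2 and Lemma 3 apply with $\tau=\tau_S$. □

We can now prove the main result.

**Theorem 4.** *For a function $V:\Delta_d\to\mathbb R$, the following are equivalent.*

1. *$V$ is the optimal value function of a Gaussian Dec-POMDP.*
2. *$V$ is the optimal value function of a one-shot Gaussian Dec-POMDP with two agents and binary controls.*
3. *$V$ is convex and Lipschitz.*

*They remain equivalent if the models in 1 and 2 are required to be rational, and $V$ in 3 is required to be lower semicomputable.*

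*Proof.* Statement 2 implies 1, and 1 implies 3 by Lemma 1. Assume 3, and take $\Gamma$ from Lemma 2. Choose an integer $L\ge1$ with $\Gamma\subseteq[-L,L]^d$. Apply Theorem 3 to the image of $\Gamma$ under the coordinatewise map $y\mapsto(y+L)/(2L)$. Then replace each final reward $r$ by $2Lr-L$. The resulting model has value function $V$, and it is rational when $\Gamma$ is c.e. □

So the convexity established by Dibangoye and Buffet [2018, Lemma 1] cannot be refined beyond the elementary conditions of Lemma 1. Adding agents, controls or time steps produces no new value functions.

## 5 Consequences for Learning

We first separate convergence in the limit from PAC guarantees. An algorithm returns a plan as one program per agent. Each program queries digits of its agent's observation and must halt almost surely.

**Theorem 5.** *(a) For every Gaussian Dec-POMDP and initial belief $b$, a model-free learner produces plans whose values converge almost surely to $V^*(b)$.*

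*(b) There is one rational one-shot model, with two agents and binary controls, whose optimal value is not computable. On it, no randomized algorithm can, for every given rational $\epsilon>0$, return an $\epsilon$-optimal plan with probability at least $2/3$.*

*Proof.* (a) List the step plans. In phase $N$, run each of the first $N$ plans for $N$ episodes and keep the best empirical one. By Hoeffding's inequality and the Borel–Cantelli lemma, the largest estimation error in phase $N$ tends to zero almost surely. Lemma 1 concludes.

(b) Apply Theorem 4 with $d=1$ and $V^*=\sum_{i:E_i\ne\varnothing}4^{-i}$. This number is lower semicomputable. It is not computable, since its digits would decide whether $E_i$ is empty.

Suppose the algorithm exists. The model is rational, so any samples it uses can be generated from coin flips. Run its output programs on longer and longer digit prefixes. This lists rational boxes on which both programs halt, and their probabilities are computable. Call an output *evaluated* once these boxes determine, to within $\epsilon$, the value of every plan that agrees with the programs on them. Every valid output is eventually evaluated.

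Explore all sequences of coin flips in parallel, until the evaluated outputs have total probability above $1/2$. This happens because the success probability is at least $2/3$. For the same reason, one of these outputs is $\epsilon$-optimal. No estimate exceeds $V^*+\epsilon$, so the largest is within $2\epsilon$ of $V^*$. This computes $V^*$, a contradiction. □

Part (b) holds even for algorithms designed for that one model. It rules out every computable bound on the number of episodes that a learning algorithm needs.

Next we turn to greedy maximization. With larger finite control sets, it cannot be approximated in any nontrivial sense.

**Theorem 6.** *For every $\epsilon\in(0,1)$, no algorithm distinguishes $V^*=1$ from $V^*\le\epsilon$ among rational one-shot two-agent Gaussian Dec-POMDPs with one initial state and rewards in $\{0,1\}$. This holds even if all parameters except one sensor offset are fixed.*

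*Proof.* Use the checks of Section 3 with $d=1$ and $\tau=4^{-i}$. If $E_i\ne\varnothing$, an honest strategy is never rejected. Otherwise, by Theorem 2, every strategy is rejected with probability at least $\eta/3$.

We pass to two agents as in Fortnow et al. [1994]. Let $n$ be the number of players. Agent 1 sees $(\lambda,\xi)$ and proposes answers for all of them. Agent 2 sees the name and question of a uniformly random player and answers for it. The reward is 1 if the proposal passes all checks and agrees with agent 2. The value is 1 if $E_i\neq\varnothing$, and at most $1-\eta/(3n)$ otherwise.

Now play $N$ independent copies at once, with reward 1 only if all are won. Raz [1998] proved that if a finite two-prover game has value at most $1-\delta$, its $N$-fold repetition has value at most $(1-\delta')^N$. Here $\delta'>0$ depends only on $\delta$ and the numbers of answers.

Any step plan for our repeated model is a strategy for the repetition of a finite game. That game is obtained by quantizing all observations on a common grid that separates the discrete signals, which cannot increase its value. By Lemma 1, Raz's bound therefore applies. Choose $N$ with $(1-\delta')^N\le\epsilon$. Distinguishing the two cases would decide whether $E_i$ is empty. □

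Finally, both decentralization and singular covariances are needed for these results. The proof uses standard quantization.

**Proposition 1.** *The optimal value function of a rational Gaussian Dec-POMDP is computable if all covariances are nonsingular, or if there is only one agent.*

*Proof.* A nonsingular Gaussian density can be effectively approximated in $L^1$ by a rational density that is constant on the cells of a finite product grid. An $L^1$ error $\epsilon$ in each observation law changes every value by at most $\ell^2\epsilon\max|r|$. In the approximating model, positions within cells are independent private noise, which cannot help the team. It is therefore equivalent to a finite Dec-POMDP, which exhaustive search solves.

With one agent, the observation laws have finitely many affine supports. Almost surely, the smallest one containing the observation is the support of the law that generated it. The agent can thus identify that support. The laws with a given support are nonsingular in coordinates on it, so the same approximation applies. □

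Singular covariances can be traded for one continuous control. In $M_d(\tau)$, let agent 1's first control be a noise level $\nu\in(0,1]$, and add independent Gaussian noise of variance $\nu^2$ to every observation coordinate. All observation laws now have smooth positive densities.

The optimal value function is unchanged. Noise is private randomization, so it cannot increase the value. Conversely, every rule can be approximated in $L^1$ by a continuous randomized rule, and the values of such rules converge to their noiseless values as $\nu\to0$. Theorem 3 therefore also holds for models whose observations have densities, as assumed by Dibangoye and Buffet [2018].

## 6 Discussion

We have determined the optimal value functions of Gaussian Dec-POMDPs, for real and for rational parameters. In each dimension, a single family indexed by one sensor offset contains all of them up to an affine change of rewards. The complexity comes from the decision rules. Two agents who share exact linear relations between their observations can store unbounded integers in their rules, and a fixed reward table can check arbitrary computations on those integers.

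For learning, this separates two guarantees that coincide in finite models. Almost sure convergence to the optimal value remains available, but a computable rate can fail on one fixed model. On that model, no algorithm can produce upper bounds that converge to the value either. Gradient methods for the greedy step may still work well in practice. Any general guarantee for them needs a further assumption, such as a positive lower bound on sensor noise or a restricted class of plans.

Our models have a very large number of hidden states, which we have not estimated. We do not know the smallest observation dimensions for which Theorem 4 holds. We also do not know whether values can be uncomputable in a static team with finitely many controls whose observations follow a single Gaussian law rather than a mixture.
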